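# Hardness of Minimum Cost Feedback Selection with Reduced-Order Compensators in Line Graph Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moothedath, Chaporkar and Belur find a minimum cost feedback pattern without structurally fixed modes in polynomial time, for line graph systems with a perfect matching. On $n$ states, their pattern may need a compensator of order $n-1$. We show that this order cannot be lowered substantially in polynomial time, unless NP has quasi-polynomial Las Vegas algorithms. Let $p^s$ be the least cost of a pattern that places all poles with static gains, and fix $\epsilon,\eta,\delta\in(0,1)$. On irreducible self-damped systems, it is hard to reach order $(1-\eta)n$ at cost $(\log n)^{1-\epsilon}p^s$. On self-damped chains, it is hard to reach order $n^{1-\delta}$ at cost $2^{(\log n)^{1-\epsilon}}p^s$. On such chains, the minimum cost for a prescribed order is also hard to approximate within $2^{(\log n)^{1-\epsilon}}$, even when that order is at least $n-n^\delta$. The bounds hold with dedicated inputs and outputs, and even if the compensator need only attain a set of closed-loop polynomials of positive measure.

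## I. Introduction

Let $\bar A,\bar B,\bar C$ be matrices over $\{0,\star\}$ of sizes $n\times n$, $n\times m$ and $p\times n$. A *realization* of this structured system is a real triple $(A,B,C)$ that vanishes at the zero entries. It defines the plant $\dot x=Ax+Bu$, $y=Cx$.

A *feedback pattern* $\bar K\in\{0,\star\}^{m\times p}$ is a set of *links* from outputs to inputs. The link from output $j$ to input $i$ costs $P_{ij}\in[0,\infty]$, and $P(\bar K)$ is the total cost. The pattern has no *structurally fixed modes* (SFMs) if, for some realization, no number is an eigenvalue of $A+BKC$ for all real $K$ with pattern $\bar K$.

**Problem 1.** Find a pattern of minimum cost that has no SFMs.

Moothedath, Chaporkar and Belur [1] prove a logarithmic inapproximability bound for Problem 1. They then consider *line graph systems*, in which the strongly connected components of the state digraph form a directed path. For these they solve Problem 1 in $O(n^3)$ time, provided the state bipartite graph has a perfect matching.

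A pattern without SFMs generally needs a dynamic compensator
$$\dot\xi=F\xi+Gy,\qquad u=H\xi+Dy,\qquad \xi\in\mathbb R^q .$$
We call $q$ its *order*. The compensator *respects* $\bar K$ if $K(s)=D+H(sI-F)^{-1}G$ vanishes at the zero entries of $\bar K$. Different links may share compensator states. The closed-loop polynomial is
$$\det(sI-F)\,\det\big(sI-A-BK(s)C\big).\tag{1}$$
For a given realization, let $\mathcal P_q\subseteq\mathbb R^{n+q}$ be the set of monic polynomials (1) attained by real compensators of order $q$ that respect $\bar K$.

**Definition 1.** A pattern is *$q$-feasible* if $\mathcal P_q$ has positive Lebesgue measure for some realization. It is *statically assigning* if $\mathcal P_0=\mathbb R^n$ for almost all realizations.

The first property is a very weak form of arbitrary pole placement, and the second is a very strong one.

**Problem 2.** Given also an order $q$, find a $q$-feasible pattern of minimum cost.

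Let $p_q^\star$ be the optimal cost of Problem 2, and let $p^s$ be the least cost of a statically assigning pattern. Appending uncoupled compensator states shows that $p_q^\star\le p^s$ for every $q$.

For $q=n-1$, Problem 2 is exactly Problem 1 (Lemma 1). The algorithm of [1] therefore achieves cost at most $p^s$ with order $n-1$. We ask whether a polynomial time algorithm can achieve a smaller order, perhaps at a higher cost.

A system is *self-damped* if the diagonal of $\bar A$ is full, and *irreducible* if its state digraph is strongly connected. It is a *self-damped chain* if the stars of $\bar A$ are exactly the diagonal and the subdiagonal. Irreducible self-damped systems and self-damped chains are line graph systems with a perfect matching, having one and $n$ components respectively.

Our first result says that the order $n-1$ is asymptotically the best possible guarantee (see Section III).

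**Theorem 1.** *Fix $\epsilon,\eta\in(0,1)$ and assume $\mathrm{NP}\not\subseteq\mathrm{ZTIME}(N^{\operatorname{polylog}N})$. Consider irreducible self-damped systems with $\bar B=\bar C=I$ and $p^s<\infty$. No polynomial time algorithm always returns a $\lfloor(1-\eta)n\rfloor$-feasible pattern of cost at most $(\log n)^{1-\epsilon}p^s$.*

Our second result gives an almost polynomial cost gap on chains (see Section IV).

**Theorem 2.** *Fix $\epsilon,\delta\in(0,1)$ and assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(N^{\operatorname{polylog}N})$. Consider self-damped chains with $\bar B=\bar C=I$ and costs in $\{0,1,\infty\}$.*

*(i) No polynomial time algorithm returns, whenever $p^s<\infty$, an $\lfloor n^{1-\delta}\rfloor$-feasible pattern of cost at most $2^{(\log n)^{1-\epsilon}}p^s$.*

*(ii) Problem 2 has no polynomial time $2^{(\log n)^{1-\epsilon}}$-approximation, even on instances with $q\ge n-n^\delta$.*

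Section II collects preliminaries and related work. Sections III and IV prove the two theorems. Section V gives an example, and Section VI concludes.

## II. Preliminaries, Existing Results and Related Work

### A. Preliminaries and Existing Results

The digraph of a square matrix $M$ has an edge $x_j\to x_i$ of weight $M_{ij}$. When $\bar B=\bar C=I$, we regard a link as an additional edge between two states, with an adjustable weight.

We use the following standard facts.

* **Cycle expansion** [2]. The coefficient of $s^{n-k}$ in $\det(sI-M)$ is a sum over families of vertex-disjoint cycles of total length $k$. A family of $r$ cycles contributes $(-1)^r$ times the product of its edge weights.
* **Minimal realizations** [3]. The polynomial (1) is a monic polynomial $\varphi$ times the closed-loop polynomial of any minimal realization of $K(s)$. The degree of $\varphi$ is the number of redundant states. A direct sum of minimal realizations is minimal. A scalar proper transfer function of degree $q$ has a canonical realization with $2q+1$ parameters.
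* **Parameter counting.** If $r<r'$, the image of a polynomial map $\mathbb R^r\to\mathbb R^{r'}$ lies in a proper algebraic subset, and so has measure zero.

**Proposition 1** (Lin [4]). *If a structured matrix has a full diagonal and every state is reachable from the state $x$, then $(A,e_x)$ is controllable for almost all realizations. The dual statement holds for observability.*

In the *node-weighted group Steiner tree* problem we are given an undirected graph $(V,E)$, a root $r$, weights $w\ge0$ with $w(r)=0$, and groups $S_1,\dots,S_t\subseteq V$. We seek a connected vertex set of minimum weight that contains $r$ and meets every group. The edge-weighted problem on trees is a special case: move each edge weight to the endpoint farther from the root.

**Proposition 2** (Halperin and Krauthgamer [5]). *For every fixed $\epsilon>0$, group Steiner tree on trees, with input size $N$, has no polynomial time $(\log N)^{2-\epsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(N^{\operatorname{polylog}N})$.*

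In the *Min-Rep* problem we are given a bipartite graph whose sides are partitioned into nonempty classes $\mathcal A_i$ and $\mathcal B_j$. A pair $(i,j)$ is a *superedge* if an edge joins $\mathcal A_i$ to $\mathcal B_j$. A vertex set *covers* the superedge if it contains both ends of such an edge. We seek a smallest set that covers all superedges.

**Proposition 3** (Kortsarz [6]). *For every fixed $\epsilon>0$, Min-Rep with input size $N$ has no polynomial time $2^{(\log N)^{1-\epsilon}}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{\operatorname{polylog}N})$.*

The next lemma is a form of the classical theory of fixed modes [7], [8]. We prove it because we need it for Definition 1 and for arbitrary patterns.

**Lemma 1.** *A pattern is $(n-1)$-feasible if and only if it has no SFMs.*

*Proof.* Write $\chi(s,K)=\det(sI-A-BKC)$, with one variable $K_e$ for each link $e$.

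**Only-if part.** Suppose the pattern has SFMs. Then each realization has a number $\lambda$ such that $\chi(\lambda,K)$ is the zero polynomial. By (1), $\lambda$ is a closed-loop pole whenever it is not an eigenvalue of $F$. Replacing $F$ by $F+\theta I$ preserves the pattern, so letting $\theta\to0$ removes this restriction. Hence $\mathcal P_{n-1}$ has measure zero.

**If part.** Take a realization without fixed modes. The polynomial $\chi$ is affine in each $K_e$. If a factor of $\chi$ involves $K_e$, then $\partial\chi/\partial K_e$ is nonzero and free of $K_e$, so that factor does not divide it. A nonconstant factor involving only $s$ would give a fixed mode.

Thus $\chi$ and its derivatives $\partial\chi/\partial K_e$ have no common factor. By Gauss's lemma they generate the unit ideal of $\mathbb R(K)[s]$. We can therefore choose a real $K_0$ at which their values $\chi_0(s)$ and $g_e(s)$ have no common root.

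For any $n$ distinct reals $f$ that are not roots of $\chi_0$, the elements $1/(s-f)$ form a basis of $\mathbb R[s]/(\chi_0)$. The products $g_e/(s-f)$ then span this space. Starting from a nonzero $g_{e_0}$, we can thus greedily choose a basis
$$g_{e_0},\quad \frac{g_{e_1}}{s-f_1},\quad\dots,\quad\frac{g_{e_{n-1}}}{s-f_{n-1}}$$
with distinct $f_l$.

Add to $K_0$ the gain $\theta_0$ on $e_0$ and the term $\theta_l/(s-f_l)$ on each $e_l$, $l\ge1$. This compensator has order $n-1$. At $\theta=0$, the derivatives of (1) in the $f_l$ span all multiples of $\chi_0$ of degree below $2n-1$. The derivatives in the $\theta_l$ form a basis modulo $\chi_0$. The Jacobian has rank $2n-1$, so $\mathcal P_{n-1}$ contains an open set. ∎

### B. Related Work

Fixed modes were introduced by Wang and Davison [7], and decentralized pole placement was characterized by Corfmat and Morse [8]. After [1], Joshi, Moothedath and Chaporkar [9] proved logarithmic hardness of Problem 1 with dedicated inputs and outputs, and gave algorithms for further topologies. Neither [1] nor [9] constrains the compensator order.

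Brasch and Pearson [10] bound the order by the observability index, and Lemma 2 below uses their argument. Lower bounds on the order by parameter counting go back to Willems and Hesselink [11]. Input selection under a bound on the controllability index is studied in [12].

For numerically given plants, static pole placement is NP-hard [13], as is static stabilization [14], [15]. Those results concern the existence of a gain. Ours concern the choice of a pattern, and allow slack in both cost and order. The label paths in Section IV follow the reduction of Dodis and Khanna [16] for directed Steiner forest.

The contributions of this paper are the following.

* On irreducible self-damped systems, saving any constant fraction of the order is as hard as node-weighted group Steiner tree, up to a logarithmic factor.
* On self-damped chains, reaching order $n^{1-\delta}$ is as hard as Min-Rep.
* On the same chains, Problem 2 remains Min-Rep-hard for $q\ge n-n^\delta$, although [1] solves it exactly for $q=n-1$.

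## III. Hardness Results for Irreducible Systems

Algorithm 1 builds a system in which a small set of plant states $z_1,\dots,z_k$ can serve as a compensator. Its many free links are useful only to the extent that the other states are connected to it by purchased links.

> **Algorithm 1.** Reduction from node-weighted group Steiner tree
>
> **Input:** $(V,E)$, $r$, $w$, groups $S_1,\dots,S_t$, and an integer $a\ge1$.
> **Output:** $\bar A$ and $P$, with $\bar B=\bar C=I$.
>
> 1. Set $b=a|V|$ and $k=(t+3)b$.
> 2. Create a hub $h$, states $z_1,\dots,z_k$, and the cycle $h\to z_1\to\dots\to z_k\to h$.
> 3. For each copy $i=1,\dots,a$, create states $v_i^-,v_i^+$ for every $v\in V$, and a set $Q_{ij}$ of $b$ *leaves* for every group $S_j$. Join each of these states to $h$ in both directions.
> 4. For each $uv\in E$, add the edges $u_i^+\to v_i^-$ and $v_i^+\to u_i^-$. For each $v\in S_j$, add an edge from every leaf of $Q_{ij}$ to $v_i^-$.
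> 5. Give every state a self-loop. This completes $\bar A$.
> 6. Give each *node link* $v_i^-\to v_i^+$ the cost $w(v)$.
> 7. Give cost $0$ to the *central links*, which run from each of $h,z_k,r_1^+,\dots,r_a^+$ to each of $z_1,\dots,z_k$. All other links cost $\infty$.

The system is irreducible and self-damped, and has $n=1+k+2b+atb$ states.

**Lemma 2.** *If $X$ is a feasible solution of the group Steiner instance, then $p^s\le a\,w(X)$.*

*Proof.* Select all central links, and the node links of $X$ in every copy. This costs $a\,w(X)$.

Let $A'$ be the closed-loop matrix restricted to the $n'=n-k$ states other than $z_1,\dots,z_k$. Let $c_0,c_1,\dots,c_a$ be the unit rows that read $h,r_1^+,\dots,r_a^+$. We claim that, for almost all plant entries and node gains,

(a) $(A',e_h)$ is controllable, and

(b) the rows $c_i(A')^l$, for $0\le i\le a$ and $0\le l<k$, span $\mathbb R^{n'}$.

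Claim (a) follows from Proposition 1. For (b) it suffices to exhibit one choice of values.

For $i\ge1$, let $W_i$ consist of the leaves of copy $i$ and the states $v_i^\pm$ with $v\in X$. Let $W_0$ consist of the remaining states of $A'$. Set all edges between different parts to zero. Since $X$ is feasible, every state of $W_i$ reaches $r_i^+$ within $W_i$. Every state of $W_0$ reaches $h$. By Proposition 1, we can make each part observable from its own output. Each part has at most $k$ states, which proves (b).

Hence, for almost every realization, we can fix node gains that satisfy (a) and (b). Put
$$\chi=\det(sI-A'),\qquad g_i=c_i\operatorname{adj}(sI-A')e_h .$$
By (a), the map $c\mapsto c\operatorname{adj}(sI-A')e_h$ is an isomorphism from row vectors onto $\mathbb R[s]/(\chi)$. It turns right multiplication by $A'$ into multiplication by $s$. By (b), the polynomials $s^lg_i$ with $l<k$ therefore span $\mathbb R[s]/(\chi)$.

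For almost every realization, the edges of Step 2 are nonzero, so the chain $z_1,\dots,z_k$ is observable from $z_k$. The links leaving $z_k$ can give it any monic characteristic polynomial $d$ of degree $k$, and they preserve observability. The other central links can then give it any transfer functions $\nu_0/d,\dots,\nu_a/d$ from $h,r_1^+,\dots,r_a^+$ into $h$, with $\deg\nu_i<k$. The closed-loop polynomial is
$$d\chi-\sum_i\nu_ig_i .$$

Given a monic $\psi$ of degree $n$, choose the $\nu_i$ so that $\chi$ divides $\psi+\sum_i\nu_ig_i$. The quotient is monic of degree $k$. Taking it as $d$ attains $\psi$. ∎

Now take any pattern of finite cost. Adding links preserves $q$-feasibility, so assume that it contains all links of cost zero. Let $X_i$ be the set of vertices whose node link is selected in copy $i$. Let $R_i$ be the component of $r$ in the subgraph induced by $X_i$. Call a pair $(i,j)$ *reached* if $S_j\cap R_i\ne\emptyset$, and let $c$ be the number of reached pairs.

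**Lemma 3.** *If the pattern is $q$-feasible, then $n-q\le 2k+4b+bc$.*

*Proof.* Fix any realization. After permuting rows and columns, $K(s)$ is block diagonal, with one block for the central links and one scalar block for each selected node link. Split off the factor $\varphi$ of the redundant states, and realize each block minimally.

Partition the closed-loop states other than $h$ into four sets:

* $Z_1$ contains $z_1,\dots,z_k$, the states $v_i^\pm$ with $v\in R_i$, and the compensator states of the central block and of these node links.
* $Z_2$ contains the states $v_i^\pm$ with $v\in X_i\setminus R_i$, and the compensator states of their links.
* $Z_3$ contains the states $v_i^\pm$ with $v\notin X_i$, and the leaves of reached pairs.
* $Z_4$ contains the other leaves.

Delete $h$ and ignore self-loops. Every state of $Z_3\cup Z_4$ is now a source or a sink, and no edge joins $Z_1$ to $Z_2\cup Z_4$ in either direction. Consequently, a walk that avoids $h$ and meets $Z_1$ stays in $Z_1\cup Z_3$. Moreover, the characteristic polynomial on any union of the sets $Z_l$ is the product of their characteristic polynomials $\chi_l$.

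Let $M$ be the closed-loop matrix. For $J\subseteq\{1,2,3,4\}$ and $Z=\bigcup_{l\in J}Z_l$, put
$$\Theta_J=M_{hZ}(sI-M_{ZZ})^{-1}M_{Zh}.$$
This is the generating function of the walks from $h$ to $h$ with nonempty interior in $Z$. Separating the walks that meet $Z_1$ gives
$$\Theta_{1234}=\Theta_{234}+(\Theta_{13}-\Theta_3)=\Theta_{234}+\frac{\nu}{\chi_1\chi_3},$$
where $\nu$ is a polynomial of degree less than $|Z_1|+|Z_3|$. By the Schur complement formula at $h$, the closed-loop polynomial is
$$\varphi\cdot(\chi_1\pi-\nu\chi_2\chi_4),\qquad \pi=\chi_2\chi_3\chi_4\,(s-A_{hh}-\Theta_{234}).$$

Here $\pi$ is the characteristic polynomial on $\{h\}\cup Z_2\cup Z_3\cup Z_4$. Both $\pi$ and $\chi_2\chi_4$ depend only on the node links in $Z_2$. They are polynomial in the $2q_e+1$ parameters of each such link $e$, where $q_e$ is its degree.

Treat the coefficients of $\varphi$, $\chi_1$ and $\nu$ as free. The number of parameters is then
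$$\deg\varphi+2|Z_1|+|Z_3|+\sum_{e\text{ in }Z_2}(2q_e+1).$$
Each compensator state and each $z_l$ contributes at most $2$. Each of the $b$ pairs $v_i^\pm$ contributes at most $4$. Each leaf of a reached pair contributes $1$. The total is at most $2q+2k+4b+bc$.

There are finitely many ways to distribute the order among the blocks. So $\mathcal P_q$ has measure zero unless $2q+2k+4b+bc\ge n+q$. ∎

**Theorem 3.** *Fix $\eta\in(0,1)$ and a nondecreasing function $\rho$. Suppose that, on the systems of Theorem 1, a polynomial time algorithm returns $\lfloor(1-\eta)n\rfloor$-feasible patterns of cost at most $\rho(n)p^s$. Then node-weighted group Steiner tree has a polynomial time approximation with ratio*
$$\frac2\eta\,(1+\ln t)\,\rho(n_0),\qquad n_0=O(t|V|/\eta^2).$$

*Proof.* Let $w^\star$ be the optimal weight. Apply Algorithm 1 with $a=\lceil24/\eta\rceil$, let $n_0$ be the number of states, and put $\rho=\rho(n_0)$. Run the assumed algorithm. By Lemma 2,
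$$\sum_i w(R_i)\le\rho\,a\,w^\star .$$
By Lemma 3,
$$\eta\,atb\le\eta n_0\le b(2t+10+c)\le b(12t+c),$$
so $c\ge\eta at/2$. By averaging, some $R_i$ meets $t_i\ge1$ groups and satisfies
$$\frac{w(R_i)}{t_i}\le\frac{2\rho}{\eta}\cdot\frac{w^\star}{t}.$$

Keep this set, delete the groups it meets, and repeat. Neither the optimal weight nor the number of states increases. The union of the kept sets is connected, because each contains $r$.

As in the greedy algorithm for set cover [17], a round that removes $t_i$ of $t'$ remaining groups costs at most $(2\rho/\eta)w^\star t_i/t'$. The fractions $t_i/t'$ sum to at most $1+\ln t$. ∎

*Proof of Theorem 1.* Take $\rho(n)=(\log n)^{1-\epsilon}$ in Theorem 3. On inputs of size $N$ the resulting ratio is $O((\log N)^{2-\epsilon})$. This contradicts Proposition 2, applied with $\epsilon/2$. ∎

**Remark 1.** Any stronger bound for node-weighted group Steiner tree transfers through Theorem 3. A recent preprint [18] excludes deterministic polynomial time polylogarithmic approximation of that problem under its Satisfiability Hypothesis. Given that result and hypothesis, the cost ratio in Theorem 1 can be raised to any fixed power of $\log n$.

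## IV. Hardness Results for Chains

In a chain, every state influences all later states, which creates many unwanted cycles. Algorithm 2 inserts long runs of states so that these cycles cannot affect the leading coefficients of the closed-loop polynomial.

Consider a Min-Rep instance with $N$ vertices and edges in total, and with superedges numbered $1,\dots,\mu$.

> **Algorithm 2.** Reduction from Min-Rep
>
> **Input:** the Min-Rep instance and an integer $T\ge4$.
> **Output:** a self-damped chain $x_1\to\dots\to x_n$ and costs $P$, with $\bar B=\bar C=I$.
>
> 1. Set $L=2\mu T$.
> 2. List the following *pieces* in order: a segment $D_0$ of $L/2$ states; segments $D_1,\dots,D_\mu$ of $L$ states each; one state $\tau_j$ for each class $\mathcal B_j$; one state for each vertex $\beta\in\bigcup_j\mathcal B_j$; one state for each vertex $\alpha\in\bigcup_i\mathcal A_i$; one state $\sigma_i$ for each class $\mathcal A_i$. Each single state is a separate piece.
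> 3. Form the chain by placing a *spacer* of $L$ states before every piece.
> 4. Give cost $1$ to the links $\sigma_i\to\alpha$ for $\alpha\in\mathcal A_i$, and $\beta\to\tau_j$ for $\beta\in\mathcal B_j$.
> 5. Give cost $0$ to $\alpha\to\beta$ for each edge $\alpha\beta$. For each superedge $e=(i,j)$, give cost $0$ to an *entry link* from $\tau_j$ to the first state of $D_e$.
> 6. Create *taps* $1,\dots,L$ of cost $0$. For $k\le L/2$, tap $k$ runs from the $k$th state of $D_0$ to its first state. For $e=(i,j)$ and $(e-1)T<k-L/2\le eT$, tap $k$ runs from the $(k-4)$th state of $D_e$ to $\sigma_i$.
> 7. Give cost $0$ to the *long links* $x_v\to x_1$ for $v>L$. All other links cost $\infty$.

There are at most $4N$ pieces, so $n\le8NL\le16N^2T$. We again assume that patterns contain all links of cost zero. A pattern of finite cost then corresponds, through Step 4, to a vertex set $X$, and its cost is $|X|$. Denote it by $\bar K(X)$.

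Call a cycle *short* if it has length at most $L$ and is not a self-loop of $\bar A$.

**Lemma 4.** *With the links of $\bar K(X)$, every short cycle avoids the spacers and contains exactly one tap. If this is tap $k$, the cycle has length $k$. For $e\ge1$, each tap of $D_e$ lies on a short cycle if and only if $X$ covers $e$.*

*Proof.* A cycle through a long link contains $x_1,\dots,x_{L+1}$. Any other cycle that meets a spacer, apart from a self-loop, contains the whole spacer and a further state. So short cycles avoid long links and spacers.

What remains are the cycles closed by one tap in $D_0$, and cycles composed of rounds
$$\sigma\to\alpha\to\beta\to\tau\to D_e\to\sigma'.$$
A round that ends in tap $k$ has length $k>L/2$, so a short cycle has only one round. For $e=(i,j)$, that round starts at $\sigma_i$ and passes through $\tau_j$. It exists exactly when $X$ covers $e$. ∎

**Lemma 5.** *If $X$ covers all superedges, then $\bar K(X)$ has $\mathcal P_0=\mathbb R^n$ for every realization with $B=C=I$ and nonzero subdiagonal. In particular, $\bar K(X)$ is statically assigning.*

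*Proof.* Let $s^n+c_1s^{n-1}+\dots+c_n$ be the target. Give gain $1$ to the selected links of Steps 4 and 5.

**The first $L$ coefficients.** Let $\gamma_k$ be the gain of tap $k$. By Lemma 4 and the cycle expansion, for $k\le L$ the coefficient of $s^{n-k}$ has the form
$$-w_k\gamma_k+f_k(\gamma_1,\dots,\gamma_{k-1}).$$
Here $w_k$ is a product of subdiagonal entries, multiplied by the number of short cycles through tap $k$. It is nonzero because $X$ is a cover. We can therefore attain $c_1,\dots,c_L$ in turn.

**Restoring controllability.** For $e\ge1$, multiply the taps of $D_e$ by a number $\theta_e\ne0$ and divide its entry gain by $\theta_e$. This preserves the weight of every short cycle, and hence the first $L$ coefficients.

Let $M_e$ be the closed-loop matrix restricted to the states from the start of $D_e$ to $x_n$. Let $M_{\mu+1}$ start at the first single-state piece. We choose $\theta_\mu,\dots,\theta_1$ in turn so that each $M_e$ is controllable from its first state.

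All links within $M_{\mu+1}$ point backward. It is thus Hessenberg with nonzero subdiagonal, and is controllable.

Suppose $M_{e+1}$ is controllable. Without the taps and entry link of $D_e$, the matrix $M_e$ is a chain that feeds the first state of $M_{e+1}$. A left eigenvector with first entry zero vanishes along this chain and at the first state of $M_{e+1}$. It then vanishes everywhere, so this matrix is controllable.

Controllability is an open condition, so it survives restoring the taps with a small $\theta_e$. The entry link changes only the first row, which is state feedback and preserves controllability. For $e=0$ the taps themselves change only the first row. Hence $M_0$ is controllable.

**The remaining coefficients.** Let $\kappa$ be the row of gains of the long links. These gains change the closed-loop polynomial by
$$-w\,\kappa\operatorname{adj}(sI-M_0)e_1,$$
where $w\ne0$ is the product of the first $L$ subdiagonal entries. By controllability, this ranges over all polynomials of degree below $n-L$. So we attain $c_{L+1},\dots,c_n$ as well.

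Nonzero diagonal entries of $B$ and $C$ can be absorbed into the gains, which gives the last claim. ∎

**Lemma 6.** *If $X$ misses a superedge and $4N(q+1)\le T$, then $\bar K(X)$ is not $q$-feasible.*

*Proof.* Fix any realization, and absorb $B$ and $C$ into the compensator. We show that the first $L$ closed-loop coefficients are polynomial functions of fewer than $L$ parameters.

Put $z=1/s$ and $\Delta(z)=\det(I-zF)$. Then $\Delta(0)=1$ and $\deg\Delta\le q$. Each entry of $K(1/z)$ is a power series of the form $\nu(z)/\Delta(z)$ with $\deg\nu\le q$.

Give the state $v$ the weight $\omega_v=z/(1-A_{vv}z)$. By (1), the reversed closed-loop polynomial is
$$\Delta(z)\prod_v(1-A_{vv}z)\sum_{\mathcal C}(-1)^{|\mathcal C|}\operatorname{wt}(\mathcal C).\tag{2}$$
The sum is over families $\mathcal C$ of disjoint cycles, excluding the self-loops of $\bar A$. The weight is the product of all edge and state weights on the family. Modulo $z^{L+1}$, only short cycles contribute.

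Every short cycle that meets $D_e$ contains its first state, and all taps of $D_e$ have the same head. Hence these taps enter (2), modulo $z^{L+1}$, only through one sum. If they leave the positions $d_0,\dots,d_1$ of $D_e$, that sum is
$$\sum_{d=d_0}^{d_1}w_d\,\frac{\nu_d(z)}{\Delta(z)}\prod_{v\le d}\omega_v=\frac{z^{d_0}\,\Phi_e(z)}{\Delta(z)\prod_{v\le d_1}(1-A_{vv}z)}.$$
Here $v$ runs over positions in $D_e$, each $w_d$ is a product of subdiagonal entries, and $\deg\Phi_e\le q+d_1-d_0$. By Lemma 4, the sum for a missed superedge does not occur.

The parameters are therefore:

* the $q$ coefficients of $\Delta$;
* the $L/2+q$ coefficients of $\Phi_0$;
* the $T+q$ coefficients of each of at most $\mu-1$ other polynomials $\Phi_e$;
* the $q+1$ numerator coefficients of each of at most $2N$ links from Steps 4 and 5.

Their number is at most
$$L-T+(\mu+1)q+2N(q+1)<L-T+4N(q+1)\le L .$$
So $\mathcal P_q$ has measure zero. ∎

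*Proof of Theorem 2.* (i) Take $T=N^{\lceil3/\delta\rceil}$. Since $n\le16N^2T$, we have $4N(n^{1-\delta}+1)\le T$ for large $N$.

By Lemma 5, $p^s$ is at most the Min-Rep optimum. By Lemma 6, every $\lfloor n^{1-\delta}\rfloor$-feasible pattern of finite cost gives a cover whose size equals that cost. As $n$ is polynomial in $N$, we have $(\log n)^{1-\epsilon}\le(\log N)^{1-\epsilon/2}$ for large $N$. An algorithm as in (i) would thus contradict Proposition 3.

(ii) Take $T=4N$, and let $n_1$ be the length of the resulting chain. Set
$$n=\lceil(n_1+1)^{1/\delta}\rceil,\qquad q=n-n_1-1\ge n-n^\delta .$$
Extend the chain by a tail of $q+1$ states. Allow one additional link, of cost zero, from the last state of the tail to its first state.

The closed-loop polynomial factors as $\varphi\psi_1\psi_2$. The factors belong to the $q_0$ redundant compensator states, to the original chain with a compensator of degree $q_1$, and to the tail with one of degree $q_2$. Here $q_0+q_1+q_2=q$.

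Suppose $X$ is a cover, and take $q_2=q$. The factor $\psi_1$ is arbitrary by Lemma 5. The tail has transfer function $w/\chi$, with $\deg\chi=q+1$ and $w$ a generically nonzero constant. Thus $\psi_2=d\chi-w\nu$, where $d$ is monic of degree $q$ and $\deg\nu\le q$. By polynomial division, $\psi_2$ is also arbitrary. The products include all monic polynomials of degree $n+q$ with real roots, so the pattern is $q$-feasible.

Suppose $X$ is not a cover. The three factors have at most
$$q_0+(n_1+q_1)+(2q_2+1)=n+q_2$$
parameters, which is less than $n+q$ unless $q_2=q$. If $q_2=q$, then $q_1=0$. The proof of Lemma 6 then describes $\psi_1$ by fewer than $n_1$ parameters. So the pattern is not $q$-feasible.

Hence Problem 2 on this instance is exactly the given Min-Rep problem. Proposition 3 applies as in (i). ∎

**Remark 2.** Theorem 2(i) also holds if the returned pattern need only *stabilize* almost every realization in discrete time, with order $\lfloor n^{1-\delta}\rfloor$.

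To see this, assume the hypotheses of Lemma 6. Modulo $z^{L+1}$, expression (2) is the product of $\lambda(z)=\prod_{v\le L}(1-A_{vv}z)$ and a series confined to a proper algebraic set. That set does not depend on $A_{11},\dots,A_{LL}$. The truncations of $1/\lambda$ contain an open set, so they avoid the algebraic set for almost every $A$.

For such $A$, the first $L$ closed-loop coefficients cannot all approach zero. The infimum $r(A)$ of the closed-loop spectral radius is therefore positive. Since $r(\theta A)=\theta r(A)$ for $\theta>0$, we have $r(A)>1$ on a set of positive measure.

## V. Illustrative Example

Apply Algorithm 1 to a single edge $rv$, with $w(v)=1$, one group $S_1=\{v\}$, and $a=100$. Then $b=200$, $k=800$ and $n=21201$.

The system is irreducible and self-damped, so any one link removes all SFMs. The algorithm of [1] returns a pattern of cost $0$.

A pattern of cost $c$ buys the node link of $v$ in $c$ copies. By Lemma 3, it needs order at least
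$$21201-1600-800-200c=18801-200c .$$

Thus cost $0$ requires order at least $18801$, although the free links outnumber the states. Cost $50$ still requires order at least $8801$. At cost $100$, static gains place all poles by Lemma 2.

## VI. Conclusion and Future Work

On line graph systems with a perfect matching, the algorithm of [1] finds a pattern of cost at most $p^s$ that is feasible at order $n-1$. Unless NP has quasi-polynomial Las Vegas algorithms, no polynomial time algorithm lowers this order by a constant fraction, even at $(\log n)^{1-\epsilon}$ times the cost. On self-damped chains, the same assumption excludes order $n^{1-\delta}$ even at an almost polynomial cost ratio.

These bounds concern the compensator order, and leave the approximability of Problem 1 itself unchanged. We do not know whether Problem 2 is polynomial on this class when $n-q$ is a constant larger than one. It also remains to determine how many states can be saved in polynomial time at cost $O(p^s)$.

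## References

[1] S. Moothedath, P. Chaporkar and M. N. Belur, "Minimum cost feedback selection for arbitrary pole placement in structured systems," arXiv:1706.06911, 2017.

[2] K. J. Reinschke, *Multivariable Control: A Graph-Theoretic Approach*. Springer, 1988.

[3] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[4] C.-T. Lin, "Structural controllability," *IEEE Trans. Automat. Control*, vol. 19, 1974.

[5] E. Halperin and R. Krauthgamer, "Polylogarithmic inapproximability," *Proc. STOC*, 2003.

[6] G. Kortsarz, "On the hardness of approximating spanners," *Algorithmica*, vol. 30, 2001.

[7] S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Automat. Control*, vol. 18, 1973.

[8] J. P. Corfmat and A. S. Morse, "Decentralized control of linear multivariable systems," *Automatica*, vol. 12, 1976.

[9] A. Joshi, S. Moothedath and P. Chaporkar, "Minimum cost feedback selection in structured systems: Hardness and approximation algorithm," arXiv:1712.08404, 2017.

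[10] F. M. Brasch and J. B. Pearson, "Pole placement using dynamic compensators," *IEEE Trans. Automat. Control*, vol. 15, 1970.

[11] J. C. Willems and W. H. Hesselink, "Generic properties of the pole placement problem," *Proc. IFAC World Congress*, 1978.

[12] S. Pequito, V. M. Preciado, A.-L. Barabási and G. J. Pappas, "Trade-offs between driving nodes and time-to-control in complex networks," *Scientific Reports*, vol. 7, 2017.

[13] M. Fu, "Pole placement via static output feedback is NP-hard," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[14] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[15] A. A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

[16] Y. Dodis and S. Khanna, "Designing networks with bounded pairwise distance," *Proc. STOC*, 1999.

[17] V. Chvátal, "A greedy heuristic for the set-covering problem," *Math. Oper. Res.*, vol. 4, 1979.

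[18] A. Belgi and Z. Nutov, "Superpolylogarithmic hardness of approximation for directed Steiner tree and node-weighted group Steiner tree," arXiv:2612.31515, 2026.
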